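# Optimal evaluation complexity for the minimization of Value-at-Risk, with and without the reuse of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Value-at-Risk (VaR) of a simulated loss can only be evaluated inexactly, by sampling scenarios. We ask how many evaluations of the loss and its gradient are needed to find an $\varepsilon$-stationary point of VaR in $\mathbb R^n$. The losses are Lipschitz, smooth, possibly nonconvex, and accessible only through evaluations. Near the quantile, their distribution function has $p+1$ bounded derivatives and a density bounded away from zero. We prove that the optimal order is $\varepsilon^{-3-1/p}$ if scenarios may be stored and evaluated again, and $\varepsilon^{-3-3/(2p)}$ if each one must be discarded before the next is drawn. We also find the optimal order for every intermediate amount of storage. The upper bounds hold in every dimension, up to logarithms and a factor of at most $n^2$. The lower bounds hold, up to logarithms, for all randomized methods, provided that $n\ge C\log^2(1/\varepsilon)$ and the constant defining the problem class is large enough. Conditional Value-at-Risk is strictly cheaper: $\tilde O(\varepsilon^{-3})$ evaluations suffice.

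**Key words:** Value-at-Risk, Inexact Restoration, sample reuse, worst-case evaluation complexity, lower bounds.

**2020 Mathematics Subject Classification:** 90C15, 90C26, 90C60, 65K05.

## 1 Introduction

The worst-case cost of finding a point with gradient norm at most $\varepsilon$ is well understood when evaluations are exact. With Lipschitz derivatives of order $p$, it is $O(\varepsilon^{-(p+1)/p})$ [7], and this order is optimal in high dimension [9]. For $p=1$ it is optimal, up to logarithms, already in dimension six [20]. When the objective is an expectation, the stochastic gradient method uses $O(\varepsilon^{-4})$ evaluations [12]. Variance reduction lowers this to $O(\varepsilon^{-3})$ [11], which is optimal under mean-squared smoothness [3].

Birgin, Krejić, and Martínez [8] analyzed an Inexact Restoration (IR) method for functions whose computation is intrinsically inexact. In their final remarks they single out Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) as problems in which avoiding oversampling is crucial. However, their bounds count each evaluation of the sampled objective once, whatever the sample size. The objective of the present paper is to determine how much sampling work VaR requires, and whether it helps to keep scenarios, as sample-based methods do.

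Much is known about parts of this question. The gradient of a quantile can be estimated with kernels [14, 19]. Quantiles have been optimized by smoothed sample approximations [21] and by stochastic approximation [15]. The quantile of a fixed finite sample is the subject of order-value optimization [1, 2], and nonconvex CVaR is studied in [24]. We are not aware of matching upper and lower bounds for the minimization of VaR.

Let $\xi$ be a random scenario, $g(x,\xi)$ a loss, and $\alpha\in(0,1)$. Define $P(x,t)=\mathbb P[g(x,\xi)\le t]$. We study the problem
$$\text{Minimize }\ q(x):=\inf\{t : P(x,t)\ge\alpha\},\qquad x\in\mathbb R^n. \tag{1}$$
We assume that the losses have bounded Lipschitz gradients and that $q(0)-\inf q$ is bounded. Near the quantile, we assume that $P$ has $p+1$ bounded derivatives and that the density is bounded away from zero. These are Assumptions A1–A3 below.

A *method* draws independent scenarios and learns about them only through *evaluations*. An evaluation returns $g(x,\xi)$ and $\nabla g(x,\xi)$ at a point $x$ chosen by the method. Randomization, arithmetic, and the recording of past answers are free. The method has *memory* $M$ if it holds at most $M$ scenarios at a time, evaluates only those, and never recovers a discarded one. The case $M=1$ contains stochastic approximation, including minibatches and variance reduction. The case $M=\infty$, considered for expectations in [10], contains the methods that work with a fixed or variable sample.

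Let $\mathcal N(\varepsilon,n,M)$ be the least number of evaluations with which some method of memory $M$ finds $x$ satisfying $\|\nabla q(x)\|\le\varepsilon$, with probability at least $1/2$, for every problem of the class. Define
$$\Gamma(\varepsilon,M)=\varepsilon^{-3-1/p}\,\min\left\{\varepsilon^{-1/(2p)},\ 1+\frac{\varepsilon^{-2-1/p}}{M}\right\}. \tag{2}$$
Our main result is that
$$\tilde\Omega\big(\Gamma(\varepsilon,M)\big)\le \mathcal N(\varepsilon,n,M)\le \tilde O\big(n^2\,\Gamma(\varepsilon,M)\big).$$
The lower bound requires $n\ge C\log^2(1/\varepsilon)$ and a sufficiently large class constant. If, in addition, $n=\varepsilon^{-o(1)}$, the exponent of $1/\varepsilon$ is determined exactly:

| Problem | General $p$ | $p=1$ | $p=2$ |
|---|---|---|---|
| VaR, $M=1$ | $3+3/(2p)$ | $9/2$ | $15/4$ |
| VaR, $M=\infty$ | $3+1/p$ | $4$ | $7/2$ |
| CVaR, $M=1$ (upper bound only) | $3$ | $3$ | $3$ |

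In this range of dimensions, keeping scenarios is therefore polynomially better than every one-pass method, and VaR is polynomially harder than CVaR. For comparison, a kernel estimator with bias $\varepsilon$ has bandwidth $b\approx\varepsilon^{1/p}$, variance of order $1/b$, and mean-squared Lipschitz constant of order $b^{-3/2}$. Inserting these orders in the bounds of [12] and [11] gives the exponents $4+1/p$ and $3+2/p$. Both equal $5$ when $p=1$.

Several ingredients come from earlier work. Treating the objective value as a variable that is restored from time to time follows [17, 8]. Telescoping estimators come from multilevel Monte Carlo [13], and their dyadic arrangement along the iterates is used in [4, 5]. Screening irrelevant scenarios is known in risk estimation [18], and our nested lists resemble the neighbor lists of molecular dynamics [25]. The lower bound uses chains of hidden vectors, as in [3, 9], and recycles coordinates in the spirit of the pebbling construction of [16].

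Section 2 presents the outer IR algorithm. Section 3 gives two implementations of its estimation phase, proves the upper bounds, and treats CVaR. Section 4 proves the lower bound. Section 5 contains final remarks.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm or the induced norm of multilinear maps, and $\ell=\ln(1/\varepsilon)$. Constants $C$ depend only on $\alpha$, $p$, and the class constant $L$, and may change from line to line. The symbols $\tilde O$ and $\tilde\Omega$ hide such constants and powers of $\ell$. Throughout, $\varepsilon$ is smaller than a threshold that depends only on $\alpha$, $p$, and $L$.

## 2 Main algorithm

The problem class is defined by an integer $p\ge1$ and a constant $L\ge1$, both known to the method.

**Assumption A1** *For every $\xi$, the gradient of $g(\cdot,\xi)$ is $L$-Lipschitz and has norm at most $L$.*

**Assumption A2** *On the band $\{(x,t):|t-q(x)|<1/L\}$, the function $P$ is of class $C^{p+1}$, its derivatives of orders $1,\dots,p+1$ have norm at most $L$, and $\partial_tP\ge1/L$.*

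**Assumption A3** *We have $q(0)-\inf q\le L$.*

For example, the assumptions hold for some $L$ if the loss is a bounded random function with $p+1$ bounded derivatives plus an independent standard normal variable.

Write $w=(x,t)$ and $c(w,\xi)=g(x,\xi)-t$, so that $\|\nabla c\|\le2L$. Let $\mathcal B=\{w:|t-q(x)|\le1/(2L)\}$. Then
$$\mathbb P\big[|c(w,\xi)|\le s\big]\le2Ls\qquad\text{for all }w\in\mathcal B,\ s>0. \tag{3}$$
This follows from Assumption A2 if $s<1/(2L)$, and it is trivial otherwise.

Lemma 2.1 shows that an estimate of $\nabla P$ near the quantile provides an estimate of $\nabla q$.

**Lemma 2.1** *Suppose that Assumptions A1 and A2 hold. There is $C_1\ge1$, depending only on $L$, such that $\|\nabla q\|\le L$, $\|\nabla^2q\|\le C_1$, and the following holds. If $w\in\mathcal B$ and $v=(v^x,v^t)$ satisfies $\|v-\nabla P(w)\|\le\eta\le1/(2L)$, then*
$$\|-v^x/v^t-\nabla q(x)\|\le C_1\big(\eta+|t-q(x)|\big).$$

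*Proof:* Every loss is $L$-Lipschitz, hence so is $q$. We have $P(x,q(x))=\alpha$, and the implicit function theorem gives $\nabla q=-\nabla_xP/\partial_tP$ at $(x,q(x))$. Differentiating again bounds $\nabla^2q$. The last claim follows from $v^t\ge1/(2L)$ and $\|v-\nabla P(x,q(x))\|\le\eta+L|t-q(x)|$. $\square$

Algorithm 2.1 minimizes $t$ subject to $P(x,t)=\alpha$. It moves along an estimated tangent plane and restores feasibility only about once in $1/\varepsilon$ iterations.

**Algorithm 2.1.** Fix a positive constant $\theta\le\min\{1/(24C_1),1/(8L^2)\}$. Set $\eta=\theta\varepsilon$, $m=\lfloor\log_2(1/\varepsilon)\rfloor$, $x_0=0$, and $k\leftarrow0$.

**Step 1.** *Restoration phase.* If $2^m$ divides $k$, redefine $t_k$ so that
$$|t_k-q(x_k)|\le\eta. \tag{4}$$

**Step 2.** *Estimation phase.* With $w_k=(x_k,t_k)$, compute $v_k$ such that
$$\|v_k-\nabla P(w_k)\|\le\eta. \tag{5}$$
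Set $u_k=-v_k^x/v_k^t$. If $\|u_k\|\le\varepsilon/2$, return $x_k$.

**Step 3.** *Optimization phase.* Set $x_{k+1}=x_k-\eta u_k/\|u_k\|$ and $t_{k+1}=t_k-\eta\|u_k\|$. Increase $k$ by one and go to Step 1.

The next theorem bounds the number of iterations and the infeasibility between restorations.

**Theorem 2.1** *Suppose that Assumptions A1–A3 hold. As long as all previous requirements (4) and (5) have been met, the point $w_k$ entering Step 2 satisfies $|t_k-q(x_k)|\le2\eta$, and $\|w_k-w_{k-1}\|\le3L\eta$ unless $2^m$ divides $k$. If these requirements are always met, the algorithm returns a point with $\|\nabla q\|\le\varepsilon$ after at most $4L/(\theta\varepsilon^2)$ steps.*

*Proof:* Let $e_k=|t_k-q(x_k)|$. Since $t_{k+1}-t_k=u_k^T(x_{k+1}-x_k)$, Lemma 2.1 gives, between restorations,
$$e_{k+1}+2\eta\le(1+C_1\eta)(e_k+2\eta).$$
By (4), $2^m\eta\le\theta$, and induction, $e_k+2\eta\le3\eta\exp(C_1\theta)\le4\eta$. Hence $e_k\le2\eta$ and
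$$\|u_k-\nabla q(x_k)\|\le3C_1\eta\le\varepsilon/8.$$
This justifies the stopping test. It also gives $\|u_k\|\le2L$, which bounds the step. If the algorithm does not stop, then
$$q(x_{k+1})\le q(x_k)-\eta(\|u_k\|-\varepsilon/8)+C_1\eta^2\le q(x_k)-\eta\varepsilon/4.$$
Assumption A3 completes the proof. $\square$

## 3 Algorithms for the estimation phase

The restoration phase is cheap. The values $P(x,q(x)\pm\eta)$ differ from $\alpha$ by at least $\eta/L$. By Hoeffding's inequality, the empirical $\alpha$-quantile of $\lceil C\ell/\eta^2\rceil$ new scenarios satisfies (4) with probability at least $1-\varepsilon^4$. All restorations together use $\tilde O(\varepsilon^{-3})$ evaluations and memory one.

For Step 2, fix a Lipschitz kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<p$. Put $K_b(u)=K(u/b)/b$ and
$$h(w,\xi)=-K_b(c(w,\xi))\,\nabla c(w,\xi).$$
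Lemma 3.1 is the usual bias and variance estimate for this kernel estimator.

**Lemma 3.1** *Suppose that Assumptions A1 and A2 hold, $w\in\mathcal B$, and $b<1/(2L)$. Then $\|\mathbb Eh(w,\xi)-\nabla P(w)\|\le Cb^p$, $\|h\|\le C/b$, and $\mathbb E\|h(w,\xi)\|^2\le C/b$. Moreover, $h(\cdot,\xi)$ is $(C/b^2)$-Lipschitz.*

*Proof:* By Fubini's theorem,
$$\int K(u)P(x,t+bu)\,du=\mathbb E\int_{c(w,\xi)/b}^\infty K(u)\,du.$$
Differentiation gives $\mathbb Eh(w,\xi)=\int K(u)\nabla P(x,t+bu)\,du$, and Taylor's formula in $u$ bounds the bias. The second moment is bounded using (3), since $h=0$ when $|c|>b$. The other claims follow from Assumption A1. $\square$

In this section, $b$ is a constant multiple of $\eta^{1/p}$, chosen so that the bias is at most $\eta/2$.

The iterates depend on the samples, so we need estimates that are uniform in $w$. Lemma 3.2 is the only source of dependence on $n$.

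**Lemma 3.2** *Let $W$ be a subset of a unit ball of $\mathbb R^{n+1}$. Let $Z(w,\xi)$ take values in a Euclidean space and be $\varepsilon^{-3}$-Lipschitz in $w$, with $\|Z\|\le B$ and $\mathbb E\|Z\|^2\le\sigma^2$ on $W$. Let $a\ge\varepsilon^2$ and*
$$N\ge Cn\ell\,(\sigma^2/a^2+B/a).$$
*With probability at least $1-\varepsilon^4$, the mean of $Z(w,\cdot)$ over $N$ independent scenarios is within $a$ of its expectation for all $w\in W$. If $W$ is a single point, the factor $n$ may be omitted.*

*Proof:* By Bernstein's inequality in Hilbert spaces [22], the deviation at a fixed $w$ exceeds $a/2$ with probability at most $2\exp\big(-Na^2/(C(\sigma^2+Ba))\big)$. Apply this on an $\varepsilon^6$-net of $W$ with at most $(3\varepsilon^{-6})^{n+1}$ points, and use the Lipschitz condition. $\square$

For $0\le i\le m$, the *anchor* $a_i$ at iteration $k$ is the iterate with index $2^i\lfloor k/2^i\rfloor$. Thus $a_0=w_k$ and, by Theorem 2.1,
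$$\|w_k-a_i\|\le r_i:=3L\eta\,2^i. \tag{6}$$
Note that $1/C\le r_m\le1$. Let $i_0$ and $i_1$ be the smallest indices with $r_{i_0}\ge b$ and $r_{i_1}\ge\sqrt b$. Then $i_0\le i_1\le m$, $r_{i_0}\le Cb$, and $r_{i_1}\le2\sqrt b$. Define
$$\tau=\frac{\eta}{2(m+2)},\qquad W_i=\{w:\|w-a_i\|\le r_i,\ |t-q(x)|\le2\eta\}.$$

Each concentration estimate below is applied conditionally on the past and on the success of the earlier ones. There are $\tilde O(\varepsilon^{-2})$ of them, so all succeed with probability at least $1-\varepsilon$. We argue on this event. A run that exceeds the stated work or memory is aborted. An operation performed when $2^i$ divides $k$ occurs $O(\varepsilon^{-2}2^{-i})$ times, so we charge $2^{-i}$ times its cost to each iteration.

### 3.1 Case of stored scenarios

A scenario whose loss is at distance $r$ from the quantile cannot matter until the iterate has moved a distance of order $r$. Algorithm 3.1 exploits this at all scales.

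**Algorithm 3.1.** Let $j\in\{i_0,\dots,m\}$ be given. Set $s_i=b+2Lr_i$, $N=\lceil Cn\ell/(b\tau^2)\rceil$, and $N_i=\lceil C\ell\,r_i^2/(b\tau)^2\rceil$. Lists and estimates that are not updated keep their previous values.

**Step 1.** If $2^j$ divides $k$, discard all stored scenarios. Draw a new *pool* of $N$ scenarios, one at a time, and evaluate each at $w_k$. Store only those with $|c(w_k,\xi)|\le s_j$. They form the list $A_j$.

**Step 2.** For $i=j-1,\dots,i_0$, if $2^i$ divides $k$, evaluate the scenarios of $A_{i+1}$ at $w_k$ and set $A_i=\{\xi\in A_{i+1}:|c(w_k,\xi)|\le s_i\}$.

**Step 3.** If $2^{i_0}$ divides $k$, set $G_{i_0}=N^{-1}\sum_{\xi\in A_{i_0}}h(w_k,\xi)$. For each $i<i_0$ such that $2^i$ divides $k$, let $G_i$ be the mean of
$$\frac{|A_{i_0}|}{N}\big(h(a_i,\xi)-h(a_{i+1},\xi)\big) \tag{7}$$
over $N_i$ independent uniform draws from $A_{i_0}$, or zero if the list is empty.

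**Step 4.** Return $v_k=G_0+\dots+G_{i_0}$.

In Theorem 3.1, the parameter $j$ exchanges memory for work.

**Theorem 3.1** *Suppose that Assumptions A1–A3 hold and that Algorithm 3.1 is used at Step 2 of Algorithm 2.1. With probability at least $1-\varepsilon$, a point with $\|\nabla q\|\le\varepsilon$ is found using $\tilde O(n\varepsilon^{-3-1/p}/r_j)$ evaluations and memory at most $C_2Nr_j$, where $C_2$ is a constant. For $j=m$, the number of evaluations is $\tilde O(n\varepsilon^{-3-1/p})$.*

*Proof:* Let $H(w)$ be the mean of $h(w,\cdot)$ over the pool. By Lemmas 3.1 and 3.2, $\|H-\nabla P\|\le\eta/2+\tau$ on $W_j$. This set contains all the iterates for which the pool is used.

Next apply Lemma 3.2 on $W_j$ to $Z=\min\{1,(2-|c|/s_i)_+\}$, with $a=s_i$. By (3), $\mathbb EZ^2\le\mathbb EZ\le4Ls_i$, so $N$ is large enough. We obtain
$$|A_i|\le CNr_i\qquad(i_0\le i\le j). \tag{8}$$
This proves the memory bound.

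Suppose that a scenario of the pool has $|c(w_k,\xi)|\le b$. By (6), $|c(a_i,\xi)|\le s_i$ for all $i$. By downward induction on $i$, it belongs to every current list. Hence $G_{i_0}=H(a_{i_0})$.

For $i<i_0$, both $a_i$ and $a_{i+1}$ are iterates at which the present list $A_{i_0}$ was current. The conditional expectation of (7) is therefore $H(a_i)-H(a_{i+1})$. By (8) and Lemma 3.1, the norm of (7) is at most $Cr_i/b$. By the single-point case of Lemma 3.2, $G_i$ is within $\tau$ of its expectation. The sum telescopes, so $\|v_k-H(w_k)\|\le m\tau$, and (5) follows.

It remains to count. Per iteration, Step 1 costs $N2^{-j}\le CN\eta/r_j$. By (8), Step 2 costs at most $CN\eta m$. Step 3 costs
$$\sum_{i<i_0}2N_i2^{-i}=\tilde O(2^{i_0}/b^2)=\tilde O\big(1/(b\varepsilon)\big).$$
Since $N\eta=\tilde O(n/(b\varepsilon))$, the result follows from Theorem 2.1. $\square$

### 3.2 Case $M=1$

A discarded scenario cannot be evaluated again, but its linearization can be recorded. The linearization predicts the loss with error $O(b)$ over a distance $\sqrt b$, which is much larger than the bandwidth. Define
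$$\tilde h(w;a,\xi)=-K_b\big(c(a,\xi)+\nabla c(a,\xi)^T(w-a)\big)\nabla c(a,\xi).$$
Let $Z_{i_1}(w,\xi)=\tilde h(w;a_{i_1},\xi)$, and let $Z_i(w,\xi)=\tilde h(w;a_i,\xi)-\tilde h(w;a_{i+1},\xi)$ for $i<i_1$.

**Algorithm 3.2.** Set $N_i=\lceil Cn\ell\,r_i^2/(b\tau)^2\rceil$.

**Step 1.** For each $i\le i_1$ such that $2^i$ divides $k$, draw $N_i$ new scenarios, one at a time. Evaluate each at the one or two anchors that define $Z_i$, and discard it. Let $G_i(\cdot)$ be the mean of the functions $Z_i(\cdot,\xi)$.

**Step 2.** Return $v_k=G_0(w_k)+\dots+G_{i_1}(w_k)$.

**Theorem 3.2** *Suppose that Assumptions A1–A3 hold and that Algorithm 3.2 is used at Step 2 of Algorithm 2.1. With probability at least $1-\varepsilon$, a point with $\|\nabla q\|\le\varepsilon$ is found using $\tilde O(n\varepsilon^{-3-3/(2p)})$ evaluations and memory one.*

*Proof:* Let $w\in W_i$. The anchors that define $Z_i$ are within $3r_i$ of $w$. Their linearizations therefore differ from $c(w,\xi)$ by at most $Cr_i^2\le Cb$, and $Z_i(w,\xi)=0$ unless $|c(w,\xi)|\le Cb$. For $i<i_1$,
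$$\|Z_i\|\le C\left(\frac{r_i^2}{b^2}+\frac{r_i}{b}\right)\le\frac{Cr_i}{b^{3/2}}.$$
The last bound also holds for $i=i_1$, since $r_{i_1}\ge\sqrt b$. By (3), $\mathbb E\|Z_i\|^2\le Cr_i^2/b^2$. Also, $Z_i$ is $(C/b^2)$-Lipschitz in $w$.

By Lemma 3.2, $G_i$ is within $\tau$ of $\mathbb EZ_i$ on all of $W_i$. Since $\sum_iZ_i(w_k,\xi)=h(w_k,\xi)$, Lemma 3.1 gives (5). The cost per iteration is at most
$$\sum_{i\le i_1}2N_i2^{-i}=\tilde O(n2^{i_1}/b^2)=\tilde O\big(n/(b^{3/2}\varepsilon)\big).$$
Theorem 2.1 completes the proof. $\square$

Together, the two theorems cover all values of $M$.

**Corollary 3.1** *For the class defined by Assumptions A1–A3, and all $n\ge1$ and $1\le M\le\infty$, we have $\mathcal N(\varepsilon,n,M)=\tilde O(n^2\Gamma(\varepsilon,M))$.*

*Proof:* Recall that $N=\tilde O(n\varepsilon^{-2-1/p})$. If $M<C_2Nr_{i_1}$, then $\varepsilon^{-1/(2p)}=\tilde O(n\varepsilon^{-2-1/p}/M)$, and Theorem 3.2 gives the claim. Otherwise, apply Theorem 3.1 with the largest $j\le m$ such that $C_2Nr_j\le M$. For this $j$, we have $1/r_j\le C\min\{b^{-1/2},1+N/M\}$. $\square$

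### 3.3 Conditional Value-at-Risk

Suppose that $\mathbb E|g(0,\xi)|<\infty$, and let $\Phi(w)=t+\mathbb E[c(w,\xi)_+]/(1-\alpha)$. By [23],
$$\mathrm{CVaR}(x)=\min_t\Phi(x,t)=\Phi(x,q(x)).$$
No kernel is needed for this function, and the same anchors give a smaller bound.

**Theorem 3.3** *Suppose that Assumptions A1 and A2 hold, $\mathbb E|g(0,\xi)|<\infty$, and $\mathrm{CVaR}(0)-\inf\mathrm{CVaR}\le L$. A method of memory one finds a point with $\|\nabla\mathrm{CVaR}\|\le\varepsilon$, with probability at least $1-\varepsilon$, using $\tilde O(\varepsilon^{-3})$ evaluations, independently of $n$.*

*Proof:* On $\mathcal B$, $\nabla\Phi$ is the expectation of
$$h^\circ(w,\xi)=(0,1)+\mathbf 1[c(w,\xi)>0]\,\nabla c(w,\xi)/(1-\alpha).$$
The indicators at $w$ and $w'$ differ only if $|c(w,\xi)|\le2L\|w-w'\|$. By (3), the first and second moments of $\|h^\circ(w,\xi)-h^\circ(w',\xi)\|$ are at most $C_3\|w-w'\|$, where $C_3$ depends only on $\alpha$ and $L$.

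When $2^i$ divides $k$, use new scenarios to estimate $\nabla\Phi(a_i)-\nabla\Phi(a_{i+1})$ if $i<m$, and $\nabla\Phi(a_m)$ if $i=m$. By the single-point case of Lemma 3.2, accuracy $\tau$ costs $\tilde O(r_i/\varepsilon^2)$ evaluations. The sum $v_k$ of these estimates is within $\eta$ of $\nabla\Phi(w_k)$, at a cost of $\tilde O(1/\varepsilon)$ per iteration.

Keep the restoration phase of Algorithm 2.1. Stop if $\|v_k\|\le\varepsilon/(4L)$, and otherwise set $w_{k+1}=w_k-\eta v_k/\|v_k\|$. Then (6) holds. Along the steps, $|t-q(x)|\le\eta+2L\theta$, so they remain in $\mathcal B$. For small $\theta$, each step decreases $\Phi$ by at least $\eta\varepsilon/(8L)$. Each restoration leaves $\Phi(w_k)$ within $C_3\eta^2$ of $\min_t\Phi(x_k,t)$. Hence there are $O(\varepsilon^{-2})$ steps.

Finally, $\partial_t\Phi=(P-\alpha)/(1-\alpha)$, and the formula for $h^\circ$ gives
$$\|\nabla_x\Phi(x,t)-\nabla_x\Phi(x,q(x))\|\le L|\partial_t\Phi(x,t)|.$$
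At termination, $\|\nabla\mathrm{CVaR}(x_k)\|\le2L\|\nabla\Phi(w_k)\|\le\varepsilon$. $\square$

## 4 Lower bounds

One family of problems gives the lower bound for all $M$. To reach a stationary point, a method must find about $\varepsilon^{-1-1/p}$ hidden vectors. Each vector can be learned only from about $\varepsilon^{-2}$ scenarios, namely ones that cross the quantile at a particular place. Moreover, a scenario reveals nothing about that vector until the method has almost reached this place.

The notation of this section is independent of that of Sections 2 and 3, and constants depend only on $\alpha$ and $p$. Set
$$d=\lceil100\ell\rceil,\quad \delta=\ell^{-5(p+1)},\quad \beta=\varepsilon/\delta,\quad \kappa=80d\beta,\quad b=(\kappa\ell^7)^{1/p}.$$
Let $m$ be the largest integer with $2^m\le1/(\kappa b\ell^4)$. Then $m\le C\ell$ and $2^{m+1}\le\varepsilon^{-2}$.

### 4.1 A long chain in few variables

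Consider the complete binary tree with leaves $0,\dots,2^m-1$. Leaves have height $0$. Order the nodes in post-order $\prec$: first the left subtree, then the right subtree, then their parent. A node $\nu$ of height $i$ has three attributes:

- a *scale* $\rho_\nu=b2^i$;
- an *address* $s_\nu=40bj$, where $j$ is the last leaf of its subtree;
- a *key* $e_\nu$, which is a unit vector of $\mathbb R^d$.

The variable $x$ consists of a scalar $s$ and two *registers* $y_{i,1},y_{i,2}\in\mathbb R^d$ for each height $i$. Its dimension is $2(m+1)d+1\le C\ell^2$. A node of height $i$ uses the register $y_\nu=y_{i,2}$ if it is a right child, and $y_\nu=y_{i,1}$ otherwise. Write
$$z=(y_{0,1},y_{0,2}),\qquad r_\nu(x)=\|y_\nu/\rho_\nu-e_\nu\|.$$

Let $\Psi=1$ on $[0,1/4]$ and $\Psi=0$ on $[1/2,\infty)$. In between, let $-\Psi'(r)$ be proportional to $[(r-1/4)(1/2-r)]^{p+1}$. Then $\Psi\in C^{p+1}$ and
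$$\min\{\Psi,1-\Psi\}\le C|\Psi'|^{(p+2)/(p+1)}. \tag{9}$$

For fixed $x$, define an auxiliary random walk that starts at the root. A *test* of a node $\lambda$ is passed with probability $\gamma_\lambda=\Psi(r_\lambda)$. At an internal node, the walk tests the left child and moves there if the test fails. Otherwise it tests the right child and moves there if that test fails. The walk stops when both tests are passed or when it reaches a leaf. Let $W_\nu(x)$ be the probability of stopping at $\nu$. A walk makes at most $2m$ tests, all on different registers.

Fix smooth, nonnegative, nondecreasing functions on $[0,\infty)$ as follows:

- $\varphi$ vanishes near $0$, has slope $1$ on $[1/4,4]$, is at most $5$, and is constant on $[5,\infty)$;
- $\Upsilon$ vanishes on $[0,2]$ and has slope $1$ on $[3,\infty)$;
- $\Xi(r)=r^2/2$ on $[0,5]$, and $\Xi$ is constant on $[6,\infty)$.

Define
$$F_\nu(x)=\rho_\nu\varphi(r_\nu)+\ell^2\sqrt{b^2+(s-s_\nu)^2}-\ell^3\sum_{\lambda\prec\nu}\rho_\lambda,$$
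where the first term is *omitted if $\nu$ is a leaf*. Finally, define
$$S(x)=\sum_\nu W_\nu F_\nu+\ell^6\sum_{i,a}b2^i\,\Upsilon\!\left(\frac{\|y_{i,a}\|}{b2^i}\right)+b\,\Xi\!\left(\frac{\|z\|}{b}\right). \tag{10}$$

Thus $S$ points to the key of an internal node once the keys of both children are in place. It gives no such help for leaves. That help will come from the distribution of the scenarios.

At any stage of the walk, let $U(x)$ be the expected value of $F_\nu(x)$ at the final node, when the walk is continued from that stage. Just before a test of $\lambda$,
$$U=(1-\gamma_\lambda)U_0+\gamma_\lambda U_1, \tag{11}$$
where $U_0$ and $U_1$ correspond to failing and passing. Lemma 4.1 bounds these functions.

**Lemma 4.1** *In (11), we have $\ell^3\rho_\lambda/2\le U_0-U_1\le C\ell^4\rho_\lambda$. For $1\le k\le p+1$, every $U$ satisfies $\|D^kU\|\le C\ell^5b^{1-k}$, and $\|D^kS\|\le C\ell^7b^{1-k}$. Moreover, $S(0)-\inf S\le C/\kappa$.*

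*Proof:* The successor $\nu^+$ of a node $\nu$ is either its parent or a leaf. Hence $\rho_{\nu^+}\le2\rho_\nu$ and $|s_{\nu^+}-s_\nu|\le40b$, which gives
$$\ell^3\rho_\nu/2\le F_\nu-F_{\nu^+}\le2\ell^3\rho_\nu.$$
The function $U_0$ is an average over nodes $\preceq\lambda$, and $U_1$ is an average over nodes $\succ\lambda$. All these nodes lie in the subtree of the parent of $\lambda$, where the scales sum to at most $2(m+1)\rho_\lambda$. This proves the first claim.

The derivatives of our radial functions have bounds independent of $d$. In particular, $\|D^k\gamma_\lambda\|\le C\rho_\lambda^{-k}$ and $\|D^kF_\nu\|\le C\ell^2b^{1-k}$. By Leibniz's rule,
$$\|D^kU\|\le\max\{\|D^kU_0\|,\|D^kU_1\|\}+C\sum_{a=1}^k\rho_\lambda^{-a}\|D^{k-a}(U_0-U_1)\|.$$
For $k=1$, each of at most $2m$ tests adds $C\ell^4$. For $k\ge2$, by induction on $k$, each test adds at most $C\ell^5b^{1-k}(b/\rho_\lambda)$. The ratios $b/\rho_\lambda$ sum to at most $4$ along a walk. This bounds $D^kU$, and the bound for $D^kS$ follows from (10).

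At $x=0$ all tests fail, so $S(0)=\ell^2b$. Since $S\ge-\ell^3(m+1)b2^m$, the last claim follows from the choice of $m$. $\square$

### 4.2 The random loss

Let $\Theta=8/\min\{\alpha,1-\alpha\}$. Fix a smooth $\Theta$-periodic function $\Lambda$ such that
$$\{v:\Lambda(v)\le t\}=[-\alpha\Theta-t,\ t]+\Theta\mathbb Z\qquad\text{for }|t|<2. \tag{12}$$
It suffices to take slope $1$ on $[-2,2]$ and slope $-1$ on $[-\alpha\Theta-2,-\alpha\Theta+2]$, with zeros at the midpoints and $|\Lambda|\ge2$ elsewhere in the period.

Fix three more smooth maps, with derivative bounds independent of $d$:

- $\psi:\mathbb R\to[-1,1]$ is supported in $(-20,20)$ and equals $v/20$ for $|v|\le10$;
- $\chi:[0,1]\to[0,1]$ vanishes on $[0,0.6]$ and equals $1$ on $[0.7,1]$;
- $z\mapsto\bar z$ is a radial cutoff with $\|\bar z\|\le1/4$, and $\bar z=z$ for $\|z\|\le1/8$.

Let $i_*$ be the smallest height with $b2^{i_*}\ge\sqrt b$. The nodes of this height are called *blocks*. For a block $B$, let $\chi_B(x)$ be $\chi$ applied to the probability that the walk visits $B$. These probabilities sum to at most one. So, near any point, all the $\chi_B$ except at most one vanish. Each probability is a product of factors $\gamma_\lambda$ or $1-\gamma_\lambda$, at most two for each height $\ge i_*$. Therefore
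$$\|D^k\chi_B\|\le C\Big(\sum_{i\ge i_*}\frac{2}{b2^i}\Big)^k\le Cb^{-k/2}\qquad(1\le k\le p+1). \tag{13}$$

For a leaf $j$, let $I_j=(s_j-20b,s_j+20b)+\Theta\mathbb Z$. Any $J$ consecutive sets $I_j$ are disjoint if $40bJ\le1$. This applies in particular to the leaves of a block. Let $\hat e_j\in\mathbb R^{2d}$ be the unit vector with $\hat e_j^Tz=e_j^Ty_j$. Let $\mu_B$ be the $\Theta$-periodization of
$$\omega\mapsto\sum_{j\text{ below }B}\psi\big((\omega-s_j)/b\big)\,\hat e_j.$$
Then $\|\mu_B\|\le1$.

A scenario is $\xi=(\omega,\zeta,(\sigma_B)_B)$. Here $\omega$ is uniform on $\mathbb R/\Theta\mathbb Z$, and $\zeta$ is independent of $\omega$ and uniform on the unit sphere of $\mathbb R^{2d}$. Given $(\omega,\zeta)$, the *labels* $\sigma_B$ are independent signs with
$$\mathbb P[\sigma_B=\pm1\mid\omega,\zeta]=\tfrac12\big(1\pm\kappa\,\zeta^T\mu_B(\omega)\big). \tag{14}$$
The loss is
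$$g(x,\xi)=\Lambda(\omega-s)+\zeta^T\bar z+b\sum_B\chi_B(x)\sigma_B+\beta S(x). \tag{15}$$

Lemma 4.2 shows that this problem belongs to the class, and that its quantile points to the keys of the leaves.

**Lemma 4.2** *There is $L_0=L_0(\alpha,p)$ such that, for every choice of keys, (15) satisfies Assumptions A1–A3 for all $L\ge L_0$. Moreover, $q=\beta S+Q$, where:*

1. *$\|\nabla Q\|\le C\kappa$, and the gradient of $Q$ with respect to the registers of positive height has norm at most $C\kappa\sqrt b$.*
2. *If $j$ is a leaf, $W_j(x)>0.7$, $|s-s_j|<b$, and $\|z\|<5b$, then $Q(x)=-\beta\,e_j^Ty_j$.*

*Proof:* By Lemma 4.1 and the choice of $b$, the derivatives of $\beta S$ of orders $1,\dots,p+1$ are bounded by $C$. Together with (13), this gives Assumption A1.

Work near a point where only $\chi_B$ may be nonzero, and let $|t|<1$. By (12), given $\zeta$ and $\sigma_B=\pm1$, the event $g-\beta S\le t$ means that
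$$\omega\in[s-\alpha\Theta-t_\pm,\ s+t_\pm],\qquad t_\pm=t-\zeta^T\bar z\mp b\chi_B.$$
Integrating (14) over these intervals and using $\mathbb E\zeta=0$, we obtain
$$P(x,\beta S(x)+t)=\alpha+\frac2\Theta\big(t-\kappa R(x,t)\big), \tag{16}$$
where, with $u=t-\zeta^T\bar z$,
$$R(x,t)=\frac14\,\mathbb E_\zeta\int_{u-b\chi_B}^{u+b\chi_B}\zeta^T\big[\mu_B(s+v)+\mu_B(s-\alpha\Theta-v)\big]\,dv.$$

We have $|R|\le b$. An antiderivative of $\mu_B$ and the limits of integration have $k$-th derivatives bounded by $Cb^{1-k}$. By the chain rule, $\|D^kR\|\le Cb^{1-k}$ for $1\le k\le p+1$.

It follows from (16) that $q=\beta S+Q$, where $Q$ is the unique solution of $Q=\kappa R(x,Q)$, and $|Q|\le\kappa b$. Since $\kappa\le b^p$, equation (16) gives Assumption A2, with density at least $1/\Theta$. Assumption A3 follows from Lemma 4.1.

Item 1 follows from $\nabla Q=\kappa\nabla_xR/(1-\kappa\partial_tR)$ and (13), because registers of positive height enter $R$ only through $b\chi_B$.

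In the situation of item 2, the block $B$ above $j$ has $\chi_B=1$, and $\bar z=z$. Let $|t|\le b$. The first argument of $\mu_B$ is within $8b$ of $s_j$, where $\mu_B$ is linear. The second argument is outside the support of $\mu_B$. Since $\mathbb E\zeta\zeta^T=I/(2d)$,
$$R(x,t)=\frac1{40}\,\mathbb E\big[\zeta^T\hat e_j\,(s-s_j+t-\zeta^Tz)\big]=-\frac{\hat e_j^Tz}{80d}.$$
Item 2 follows from $\kappa=80d\beta$. $\square$

We say that $x$ *hits* the node $\nu$ if $r_\nu(x)\le1/2$. The next lemma locates all approximate stationary points.

**Lemma 4.3** *If $\|\nabla q(x)\|\le\varepsilon$, then $x$ hits the root.*

*Proof:* We have $\|\nabla(S+Q/\beta)\|\le\delta$ at $x$. Apart from the $\Upsilon$ terms, the gradient of $S+Q/\beta$ has norm at most $C\ell^5$. Hence $\|y_{i,a}\|<3b2^i$ for every register. In particular, $r_\nu\le4$ for all $\nu$, and $\|z\|<5b$.

Let the *main path* take the more probable outcome of each test, with ties counted as failures. Let $\nu^*$ be its final node. For a test of $\lambda$ on this path, put $\epsilon_\lambda=\min\{\gamma_\lambda,1-\gamma_\lambda\}$. If $r_\lambda=0$, then $\epsilon_\lambda=0$. Otherwise, let $\partial$ denote the derivative with respect to $y_\lambda$ in the unit direction of $y_\lambda/\rho_\lambda-e_\lambda$. The $\Upsilon$ terms have nonnegative derivative in this direction.

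*Tests of internal nodes.* These precede the tests of leaves. We show by induction along the path that $\epsilon_\lambda\le\delta/m$.

Decompose $\sum_\nu W_\nu F_\nu$ according to the first test before $\lambda$, if any, at which the walk leaves the main path. The probabilities in this decomposition do not depend on $y_\lambda$. By the induction hypothesis, the departures have total probability at most $2\delta$. By Lemma 4.1, they contribute at most $C\delta\ell^5$ to the derivative.

The remaining term is (11), multiplied by a probability of at least $1/2$. In it, $U_1$ does not depend on $y_\lambda$, and $U_0$ depends on $y_\lambda$ only through $F_\lambda$. Thus
$$\partial\sum_\nu W_\nu F_\nu\ \ge\ \frac{\ell^3}{4}|\Psi'(r_\lambda)|+W_\lambda\varphi'(r_\lambda)-C\delta\ell^5. \tag{17}$$
Since $|\partial Q|/\beta\le Cd\sqrt b\le\delta$, we conclude that
$$\frac{\ell^3}{4}|\Psi'(r_\lambda)|+W_\lambda\varphi'(r_\lambda)\le C\delta\ell^5. \tag{18}$$
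By (9), $\epsilon_\lambda\le C(\delta\ell^2)^{(p+2)/(p+1)}\le C\delta\ell^{-2}\le\delta/m$. This completes the induction.

*Tests of leaves.* There are at most two, and we treat them in order. Inequality (17) holds for them without the term in $\varphi'$. Indeed, if the right leaf is tested, a departure at the test of its sibling ends at a leaf, whose $F_\nu$ does not depend on $z$. The functions $Q/\beta$ and $b\,\Xi(\|z\|/b)$ have gradients of norm at most $C\ell$. Hence $|\Psi'(r_\lambda)|\le C\ell^{-2}$ and $\epsilon_\lambda\le C\ell^{-2}$. Altogether, $W_{\nu^*}\ge0.9$.

*The final node.* Suppose that $\nu^*$ is not the root. Then its test failed on the main path, so $1/4<r_{\nu^*}\le4$. If $\nu^*$ is internal, then $\varphi'(r_{\nu^*})=1$, which contradicts (18).

Suppose that $\nu^*$ is a leaf $j$. If $|s-s_j|\ge b$, then $|\partial_sS|\ge\ell^2(0.9/\sqrt2-0.1)$, whereas $|\partial_sQ|/\beta\le C\ell$. This is impossible. So item 2 of Lemma 4.2 applies near $x$, and
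$$\partial\big(Q/\beta+b\,\Xi(\|z\|/b)\big)=\|y_j/b-e_j\|>1/4.$$
Together with (17), this contradicts $\|\nabla(S+Q/\beta)\|\le\delta$.

Hence $\nu^*$ is the root. Its register occurs only in $F_{\nu^*}$ and in one $\Upsilon$ term. Therefore $0.9\,\varphi'(r_{\nu^*})\le\delta$, which forces $r_{\nu^*}<1/4$. $\square$

### 4.3 The cost of finding the keys

Now let the keys be independent and uniform on the unit sphere. A cap $\{e:e^Te_0\ge1/2\}$ has measure at most $\exp(-d/8)$ [6]. The keys for which a fixed $x$ hits a given node form a set of diameter at most one, which lies in such a cap. Hence
$$\mathbb P[x\text{ hits }\nu]\le\varepsilon^{12}\qquad\text{if }x\text{ is independent of }e_\nu. \tag{19}$$

Let $J\ge2^{i_*}$ be a power of two with $40bJ\le1$. Then $J\le2^m$. Divide the leaves into $2^m/J$ *periods* of $J$ consecutive leaves. We count the output of a method as one last evaluation. Let $T_a$ be the number of the first evaluation by which every leaf of the first $a$ periods has been hit, and let $T_0=0$.

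Lemma 4.4 says that the work for each period must be done while that period is the current one.

**Lemma 4.4** *Consider a method that makes at most $\varepsilon^{-5}$ evaluations. Outside an event of probability at most $\varepsilon$, the following holds if the root is hit. All the $T_a$ are finite and, for every leaf $j$ of period $a+1$, more than $\kappa^{-2}$ different scenarios with $\omega\in I_j$ are evaluated at times in $[T_a,T_{a+1})$.*

*Proof:* Consider a different oracle. At each evaluation, it reveals:

- the leaves hit by the evaluation point, with their keys;
- the key of each internal node all of whose leaves have now been hit;
- the components $\omega$ and $\zeta$ of the evaluated scenario;
- its labels for the blocks of every period $a+1$ for which time $T_a$ has been reached.

Call an evaluation *lucky* if it hits an internal node whose key remains unrevealed. If the evaluation at $x$ is not lucky, the revealed data determine $g(\cdot,\xi)$ near $x$, for three reasons. First, $\gamma_\nu$ vanishes near $x$ unless $x$ hits $\nu$. Second, for internal $\nu$, $W_\nu$ vanishes near $x$ unless both children are hit, and in that case $e_\nu$ is revealed. Third, $\chi_B$ vanishes near $x$ unless $x$ hits the left sibling of every right child on the path from the root to $B$. In that case all leaves preceding those of $B$ have been hit, so $\sigma_B$ is revealed.

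We may therefore simulate the method with the new oracle, answering as if no evaluation were lucky. The simulated and true runs agree up to the first lucky evaluation. In the simulation, an unrevealed internal key is independent of the past. By (19), a lucky evaluation occurs with probability at most $\varepsilon^{-5}\varepsilon^{-2}\varepsilon^{12}=\varepsilon^5$.

Fix a leaf $j$ below a block $B$. Call a revealed label a *$j$-label* if it is the label $\sigma_B$ of a scenario with $\omega\in I_j$. By (14), no other label has a conditional law that depends on $e_j$. Let $\mathcal E_j$ be the event that $j$ is hit by an evaluation before which at most $\kappa^{-2}$ different $j$-labels had been revealed.

Generate each label when it is first revealed. Let $\mathbb P_0$ be the law of the simulation when all $j$-labels are fair signs. Under $\mathbb P_0$, until $j$ is hit, the run coincides with one in which hits of $j$ are never reported. That run is independent of $e_j$. By (19), $\mathbb P_0[\mathcal E_j]\le\varepsilon^7$.

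Let $\mathbb P_1$ be the law when the first $\lfloor\kappa^{-2}\rfloor$ of the $j$-labels follow (14) and the later ones are fair. Then $\mathbb P[\mathcal E_j]=\mathbb P_1[\mathcal E_j]$. The density of $\mathbb P_1$ with respect to $\mathbb P_0$ is a product of at most $\kappa^{-2}$ factors $1+\sigma_B\kappa\zeta^T\mu_B(\omega)$. Under $\mathbb P_0$, each factor has conditional second moment at most $1+\kappa^2$, given the keys and the past. So the density has second moment at most $3$. By the Cauchy–Schwarz inequality, $\mathbb P[\mathcal E_j]\le2\varepsilon^{7/2}$.

There are at most $\varepsilon^{-2}$ leaves. Thus, with probability at least $1-\varepsilon$, no evaluation is lucky and no $\mathcal E_j$ occurs. If the root is hit in this case, then all leaves have been hit. Each leaf $j$ of period $a+1$ was first hit no later than $T_{a+1}$, after more than $\kappa^{-2}$ different $j$-labels had been revealed. None of these is revealed before $T_a$. $\square$

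Theorem 4.1 is the main result of the paper.

**Theorem 4.1** *Let $\alpha\in(0,1)$ and let $p\ge1$ be an integer. There are $L_0$ and $C_0$, depending only on $\alpha$ and $p$, with the following property. For the class defined by Assumptions A1–A3 with $L\ge L_0$, all sufficiently small $\varepsilon$, all $n\ge C_0\ell^2$, and all $1\le M\le\infty$,*
$$\tilde\Omega\big(\Gamma(\varepsilon,M)\big)\le\mathcal N(\varepsilon,n,M)\le\tilde O\big(n^2\,\Gamma(\varepsilon,M)\big),$$
*where $\Gamma$ is given by (2). For $M=1$ and $M=\infty$, the factor $n^2$ may be replaced by $n$.*

*Proof:* The upper bounds are Corollary 3.1 and Theorems 3.1 and 3.2.

For the lower bound, add dummy variables to (15) to reach dimension $n$. Suppose that a method of memory $M$ succeeds on every problem with probability at least $1/2$, using at most $E$ evaluations, including its output. Since $\Gamma\le\varepsilon^{-9/2}$, we may assume that $E\le\varepsilon^{-5}$.

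By Lemmas 4.2–4.4, the following holds with probability at least $1/4$. For each $a$, at least $J\kappa^{-2}$ different scenarios are evaluated during $[T_a,T_{a+1})$ whose $\omega$ lies in one of the sets $I_j$ of period $a+1$. Taking $J=2^{i_*}$ and adding over the periods, we get
$$E\ge2^m\kappa^{-2}=\tilde\Omega(\varepsilon^{-3-1/p}). \tag{20}$$
This settles the case $M=\infty$.

For finite $M$, let $J$ be the smallest power of two with $J\ge\max\{2^{i_*},2M\kappa^2\}$. If $40bJ>1$, then $Mb\kappa^2\ge1/160$. In that case $\varepsilon^{-2-1/p}/M=\tilde O(1)$, and (20) is the desired bound.

Suppose that $40bJ\le1$, and use this $J$ in Lemma 4.4. Call the first evaluation of a scenario *useful* if its $\omega$ lies in one of the sets $I_j$ of the first period that was incomplete before this evaluation. The $\omega$ of a new scenario is uniform and independent of the past. Hence the expected number of useful evaluations is at most $40bJE/\Theta\le5bJE$.

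Consider the scenarios counted above for period $a+1$. At most $M$ of them were first evaluated at or before time $T_a$, since all such scenarios are held at that time. The first evaluation of each of the others is useful. Since $M\le J\kappa^{-2}/2$, there are at least $2^m\kappa^{-2}/2$ useful evaluations with probability at least $1/4$. Consequently,
$$E\ge\frac{2^m\kappa^{-2}}{40bJ}\ge\frac{2^m\kappa^{-2}}{C\max\{\sqrt b,\ Mb\kappa^2\}}.$$
Combining this with (20) gives $E=\tilde\Omega(\Gamma(\varepsilon,M))$. $\square$

## 5 Final remarks

For VaR under Assumptions A1–A3, Theorem 4.1 quantifies the balance between sampling and optimization sought in [8]. When $n$ is at least $C_0\ell^2$ and at most a power of $\ell$, there are three regimes, up to logarithmic factors. Storing fewer than $\varepsilon^{-2-1/(2p)}$ scenarios is no better than storing one. Beyond that size, the work decreases in inverse proportion to the memory. The gain ends at $\varepsilon^{-2-1/p}$ scenarios. The work is then $\varepsilon^{-(p+1)/p}\cdot\varepsilon^{-2}$, the product of the deterministic complexity of [7] and the cost of one Monte Carlo mean.

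The oracle in the proof of Lemma 4.4 determines the loss in a neighborhood of each evaluation point. The lower bound therefore also holds when evaluations return higher derivatives. It does not apply to methods that are given a formula for the loss or can inspect a scenario directly.

Some questions remain open. We have not determined the optimal dependence on $n$, nor the exponents for a fixed small dimension. The constants depend on $\alpha$, and their behavior as $\alpha\to1$ matters for catastrophic risks. Algorithm 2.1 uses the constant $L$, and a merit function like that of [8] might remove this need. Finally, the estimators of Section 3 track the gradient of a probability along a path with short steps, so they may also be useful for chance constraints.
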